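# Learning Sparse Metrics at the Cube-Root Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Mason and Nowak showed that, in the worst case, learning a metric from triplet comparisons is as hard over the $\ell_{1,2}$ ball as over the nuclear norm ball. We ask what happens when the items are held fixed and the number $m$ of comparisons varies. 1) For any $n$ items, the excess risk over the $\ell_{1,2}$ ball, at its natural scale, is $O(m^{-1/3}+n/m)$. 2) For isotropic Gaussian items we determine the minimax rate up to constants. It is often polynomially smaller than the nuclear norm rate, and as a function of $n$ it has two peaks. 3) Empirical risk minimization over the $\ell_{1,2}$ ball misses this gain. 4) A different convex program attains it up to a factor $(\log p)^{1/3}$, where $p$ is the number of features.

## 1 Sparse versus Low-Rank Metric Learning

Suppose $n$ items have known features $x_i\in\mathbb R^p$, and we receive $m$ noisy answers to questions of the form "is item $i$ closer to $j$ or to $k$?". The answers are governed by squared distances $(x_i-x_j)^TK(x_i-x_j)$, where $K$ is an unknown positive semidefinite (psd) matrix. There are two standard convex ways to express that $K$ is simple:

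- A bound on the nuclear norm $\|K\|_*$ models a metric that depends on few directions.
- A bound on $\|K\|_{1,2}$, the sum of the Euclidean norms of the rows, models a metric that depends on few features.

Jain, Mason and Nowak [1] proved an excess risk bound for the first model and a matching lower bound for the second, smaller one. They concluded that sparsity buys essentially nothing beyond low rank. Their lower bound, however, chooses the items and the sample size together, with $m\asymp n=p$. An experimenter usually has a set of items and can keep asking questions about them. *For which $n$, $p$ and $m$ is a sparse metric really as hard to learn as a low-rank one?*

To state the answer, write the radius of the ball as $\lambda=rp$. For $n\ge4p$ isotropic items, the nuclear norm rate is $r\sqrt{p/m}$ up to logarithms, throughout the range $p\le r^2m\le p^3$. Our contributions are the following.

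1. We show that the minimax excess risk over the $\ell_{1,2}$ ball, for any number of isotropic items, is of order
$$\Psi:=\min\left\{\frac{(n\wedge p)^2}{m},\ \ \Big(\frac{r^4}{m}\Big)^{1/3}+\min\Big(\frac nm,\frac{r^2p}{n}\Big)+\frac{r^2p}{n^2}\right\},$$
provided $r^2m\ge\log^3p$ and $\Psi\le1/\log^2n$. We also prove a cube-root upper bound for arbitrary items.
2. We show that empirical risk minimization (ERM) over the $\ell_{1,2}$ ball has error at least of order $r\sqrt{p/m}$, even when $\Psi$ is polynomially smaller. For large $n$ and $m$, no tuning of $\ell_{1,2}$ and nuclear norm penalties repairs this.
3. We give a convex procedure that attains $\Psi$ up to a factor $(\log p)^{1/3}$. It uses the entrywise $\ell_1$ norm and, when items are scarce, one free offset per item.

The gain comes from symmetry. A small row of $K$ is also a small column, so every matrix in the ball is close to one of its small principal submatrices.

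### 1.1 Comparison with Previous Work

The $\ell_{1,2}$ penalty for metric learning was proposed in [2]. The closest work to ours is [1], whose model and parameter classes we adopt. Its lower bound asserts that a hard instance exists, and our results do not contradict it. We show that the bound does not extend to other sample sizes, even for the same items.

For labelled examples, Cao, Guo and Ying [3] bound the Rademacher complexity of the $\ell_{1,2}$ ball. For isotropic features their bound again has order $r\sqrt{p/m}$, up to logarithms. Guarantees with little dependence on $p$ are known for entrywise $\ell_1$ and related classes [3, 4]. They do not apply directly, since the entrywise $\ell_1$ norm on our ball can be as large as $\lambda\sqrt p$. Later work on triplets treats kernelized metrics under Schatten norm constraints [5] and the sample complexity of general embeddings [6]. We know of no earlier rate that separates the two balls. For a matrix with exactly $d$ nonzero rows, the parameter count $d^2+d\log p$ is evident. The issue is how much of this saving survives convex relaxation and a finite set of items.

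Several of our ideas have precedents. The interpolation step in Littlewood's $4/3$ inequality [7] shows that a symmetric matrix has entrywise $\ell_{4/3}$ norm at most $\|K\|_{1,2}$. The theory of $\ell_q$ balls in Gaussian noise [8] then suggests the exponent $1/3$, with a logarithmic loss. In that model, least squares over $\ell_q$ balls with $1<q<2$ is suboptimal [9, 10]. Our lower bound for ERM uses the mechanism described in [10], in which the estimator gives up sparse signal to fit dense noise. Related limits of convex penalties in noiseless recovery appear in [11]. From [12] we borrow the device of replacing the empirical curvature of the loss by its known expectation.

## 2 The Sparse Metric Learning Problem

Let $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ with $n,p\ge3$, and let $\mathcal T$ be the set of ordered triples of distinct items. For $t=(i,j,k)$ put
$$M_t=x_jx_j^T-x_kx_k^T+M_t^\times,\qquad M_t^\times=-x_i(x_j-x_k)^T-(x_j-x_k)x_i^T .$$
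Then $\langle M_t,K\rangle$ is the squared distance from $i$ to $j$ minus the squared distance from $i$ to $k$.

The sample $\mathcal S$ consists of $m\ge2$ independent pairs $(t_l,y_l)$. Each $t_l$ is uniform on $\mathcal T$, and $y_l\in\{\pm1\}$ equals $1$ with probability $f(\langle M_{t_l},K^*\rangle)$, where $f(u)=1/(1+e^{-u})$. We write $R$ and $\widehat R$ for the true and empirical logistic risks.

**Objective 1:** Make the excess risk $R(\widehat K)-R(K^*)$ small.

**Objective 2:** Make $\|\widehat K-K^*\|_F$ small.

### 2.1 Definitions and Notation

Let $\mathcal M(A)=(\langle M_t,A\rangle)_{t\in\mathcal T}$, and define $\mathcal M^\times$ from $M_t^\times$ in the same way. The sparse class is
$$\mathcal K'_{\lambda,\gamma}=\{K\succeq0:\ \|K\|_{1,2}\le\lambda,\ \|\mathcal M(K)\|_\infty\le\gamma\}.$$
The low-rank class $\mathcal K_{\lambda,\gamma}$ uses $\|K\|_*$ instead. It contains $\mathcal K'_{\lambda,\gamma}$ because $\operatorname{tr}K\le\|K\|_{1,2}$. For fixed $X$, the minimax risk of a class is
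$$\mathfrak R(\mathcal K)=\inf_{\widehat K}\sup_{K^*\in\mathcal K}\mathbb E\,[R(\widehat K)-R(K^*)].$$

For $u\in\mathbb R^{\mathcal T}$, let $\|u\|_{\mathcal T}^2=\mathbb E_tu_t^2$ and $\|u\|_{\mathcal S}^2=\frac1m\sum_lu_{t_l}^2$, and let $[u]_\gamma$ be $u$ clipped to $[-\gamma,\gamma]$. We always write $u^*=\mathcal M(K^*)$.

The logistic loss equals $\psi(u)-\mathbf 1\{y=1\}u$, where $\psi(u)=\log(1+e^u)$, so the excess risk is an average Bregman divergence of $\psi$. Hence, for $u=\mathcal M(K)$ and $\|u^*\|_\infty\le\gamma$,
$$\tfrac12f'(\gamma)\,\|[u]_\gamma-u^*\|_{\mathcal T}^2\ \le\ R(K)-R(K^*)\ \le\ \tfrac18\|u-u^*\|_{\mathcal T}^2. \tag{1}$$

Let $V=I_n-\frac1n\mathbf 1\mathbf 1^T$. For $g\in\mathbb R^n$ define $(\partial g)_{(i,j,k)}=g_j-g_k$. We call the range of $\partial$ the space of *item offsets*. If $A$ is symmetric and $g_i=x_i^TAx_i$, then
$$\mathcal M(A)=\partial g+\mathcal M^\times(A),\qquad \|\partial g\|_{\mathcal T}^2=\frac{2\|Vg\|^2}{n-1},\qquad \|\mathcal M^\times(A)\|_{\mathcal T}\le\frac5n\|X^TAX\|_F. \tag{2}$$

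An *$s$-block* is a symmetric matrix supported on $J\times J$ for some set $J$ of $s$ features. The matrix $K_J$ is $K$ with all entries outside $J\times J$ set to zero. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the entrywise $\ell_1$ norm.

The items are *isotropic* if they are independent $N(0,I/p)$ vectors. Statements about isotropic items involve a fixed failure probability $\delta$ and assume that $n$ and $p$ exceed a constant depending on $\delta$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\gamma$ and $\delta$.

### 2.2 Sample Complexity of Learning Sparse Metrics

All of our upper bounds use the following consequence of symmetry.

**Lemma 2.1.** *Let $\nu$ be a seminorm with $\nu(A)\le(\alpha+\beta\sqrt s)\|A\|_F$ for all $s$ and all $s$-blocks $A$. If $K$ is symmetric and $J$ indexes its $q$ rows of largest norm, then*
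$$\nu(K-K_J)\le4\big(\alpha/\sqrt q+\beta\big)\|K\|_{1,2},\qquad \|K_J\|_1\le\sqrt q\,\|K\|_{1,2}.$$

*Proof.* Order the features so that the row norms satisfy $w_1\ge w_2\ge\cdots$. Let $K^{(h)}$ be the leading $h\times h$ block, with $K^{(h)}=K$ for $h\ge p$. Then $K-K_J$ is the sum of $A_h=K^{(2h)}-K^{(h)}$ over the values $h=q,2q,4q,\dots$ below $p$.

Every nonzero entry of $A_h$ has its row or its column in $(h,2h]$. By symmetry, $\|A_h\|_F^2\le2hw_h^2$. Therefore
$$\nu(A_h)\le(\alpha/\sqrt q+\beta)\,2hw_h\le4(\alpha/\sqrt q+\beta)\sum_{h/2<a\le h}w_a.$$
The intervals $(h/2,h]$ are disjoint, which gives the first claim. The second is Cauchy–Schwarz in each row. ∎

A $q\times q$ block costs about $q^2/m$ to estimate and leaves a squared bias proportional to $1/q$. Balancing the two produces a cube root.

**Theorem 2.2 (Arbitrary items).** *Let $r_X=\lambda\|XX^T\|/n$ and suppose $r_X^2m\ge\log^3p$. Then*
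$$\mathfrak R(\mathcal K'_{\lambda,\gamma})\lesssim\Big(\frac{r_X^4}{m}\Big)^{1/3}+\frac nm .$$

**The Isotropic Case.** For isotropic items we can identify the whole learning curve. Recall that $r=\lambda/p$ and that $\Psi$ was defined in Section 1.

**Theorem 2.3 (Minimax rate).** *Suppose the items are isotropic and $r^2m\ge\log^3p$. With probability at least $1-\delta$ over $X$,*
$$\min\{\Psi,\ \log^{-2}n\}\ \lesssim\ \mathfrak R(\mathcal K'_{\lambda,\gamma})\ \lesssim\ \Psi .$$

The estimator behind these two theorems searches over subsets of features. The search can be avoided at a small cost.

**Theorem 2.4 (Convex programming).** *The upper bounds of Theorems 2.2 and 2.3, with the cube-root term multiplied by $(\log p)^{1/3}$, are attained by solving two convex programs of size polynomial in $n,p,m$. In the case of Theorem 2.3 we also assume $n\ge\log^2p$.*

For comparison, we record that the bound of [1] is tight for the nuclear norm ball, up to logarithms. This is a routine application of Fano's method.

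**Proposition 2.5.** *For isotropic items with $n\ge4p$ and $p\le r^2m\le p^3$, with probability at least $1-\delta$,*
$$\mathfrak R(\mathcal K_{\lambda,\gamma})\gtrsim\min\{r\sqrt{p/m},\ \log^{-2}n\}.$$

We can now answer the question of Section 1. In the range $p\le r^2m\ll p^3$, the rate $\Psi$ reaches the level $r\sqrt{p/m}$ only when
$$n\asymp(r^2pm)^{1/4}\qquad\text{or}\qquad n\asymp(r^2pm)^{1/2}.$$
For example, $\lambda=p$ and $m=p^2$ give:

| number of items $n$ | $p^{1/2}$ | $p^{3/4}$ | $p$ | $p^{3/2}$ | $p^2$ |
|---|---|---|---|---|---|
| order of $\mathfrak R(\mathcal K'_{\lambda,\gamma})$ | $p^{-1}$ | $p^{-1/2}$ | $p^{-2/3}$ | $p^{-1/2}$ | $p^{-2/3}$ |

The proofs explain both peaks. Dense matrices in the ball can perturb each of the roughly $n^2$ inner products between items separately, or each of the $n$ squared lengths. Adding items makes these perturbations more numerous but smaller.

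In the scaling $\lambda=p\sqrt d$ of [1], take $n\ge4p$ and a target excess risk $\varepsilon$ with $Cd/p\le\varepsilon\le c/\log^2n$. The nuclear norm ball requires at least of order $dp/\varepsilon^2$ comparisons. For the $\ell_{1,2}$ ball, solving $\Psi\asymp\varepsilon$ gives
$$m\asymp\frac{d^2}{\varepsilon^3}+\frac n\varepsilon\quad\text{if } n\le \frac{c\,dp}{\varepsilon},\qquad\qquad m\asymp\frac{d^2}{\varepsilon^3}\quad\text{if } n\ge \frac{C\,dp}{\varepsilon}.$$
Thus a constant-factor increase in the number of items can lower the number of comparisons from $dp/\varepsilon^2$ to $d^2/\varepsilon^3$.

### 2.3 Sample Complexity Bounds for Identification

To pass from predictions to the matrix itself, we use an exact form of the restricted isometry bounds of [1, 13].

**Lemma 2.6.** *For symmetric $A$, let $G=VX^TAXV$ and let $g$ be its diagonal. Then*
$$\|\mathcal M(A)\|_{\mathcal T}^2=\frac{2\|Vg\|^2}{n-1}+\frac{8}{n(n-2)}\Big(\|G\|_F^2-\frac{(\operatorname{tr}G)^2}{n-1}\Big).$$

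*Proof.* We have $\mathcal M(A)_{(i,j,k)}=D_{ij}-D_{ik}$, where $D_{ij}=g_i+g_j-2G_{ij}$. Since $G\mathbf 1=0$, the sum of $(D_{ij}-D_{ik})^2$ over all $n^3$ triples is $2n^2\|Vg\|^2+8n\|G\|_F^2$. Triples with a repeated index contribute
$$2\|D\|_F^2=4n\|Vg\|^2+8(\operatorname{tr}G)^2+8\|G\|_F^2.$$
Subtract, and divide by $n(n-1)(n-2)$. ∎

**Corollary 2.7.** *In the setting of Theorem 2.3, suppose $n\ge4p$. With probability at least $1-\delta$,*
$$\min\Big\{\frac{p^2}m,\Big(\frac{r^4}m\Big)^{1/3},\frac1{\log^2n}\Big\}\ \lesssim\ \inf_{\widehat K}\sup_{K^*\in\mathcal K'_{\lambda,\gamma}}\frac{\mathbb E\|\widehat K-K^*\|_F^2}{p^2}\ \lesssim\ \Psi .$$

The two sides agree when $n\ge p(r^2m)^{1/3}$ and $\Psi\le\log^{-2}n$.

### 2.4 Sample Complexity of Empirical Risk Minimization

The usual estimators do not attain these rates, even at a very simple sparse metric. In the next theorem the constants depend only on $\delta$.

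**Theorem 2.8.** *Let the items be isotropic with $p\log p\le n\le e^{\sqrt p}$. Let $K^*=(\lambda/d)P$, where $P$ projects onto $d$ coordinates, and put $\kappa=\|K^*\|_F/p=r/\sqrt d$. Suppose $m\ge p\log^2n$ and $dp/m\le\kappa^2\le1$. Then, with probability at least $1-\delta$ over the items and the sample,*
$$\frac{\|\widehat K-K^*\|_F^2}{p^2}\ge c\,\frac{dp}m$$
*holds simultaneously for the following estimators.*

*(a) Every minimizer of $\widehat R$ over $\mathcal K'_{\lambda,\gamma}$ or $\mathcal K_{\lambda,\gamma}$, for any $\gamma\ge C\kappa\log n$. On the same event, these sets contain $K^*$.*

*(b) If also $n\ge p^2$ and $m\ge p^2\log p$, every minimizer of $\widehat R(K)+\mu_1\|K\|_{1,2}+\mu_2\|K\|_*$ over the psd cone, for any $\mu_1,\mu_2\ge0$.*

Fix $\gamma$, and suppose that $p\le r^2m\le p^3$ and $r\sqrt{p/m}\le c/\log^2n$. Taking $d=\lfloor r\sqrt{m/p}\rfloor$ in (a), and using (1) and (4) below, shows that ERM over the sparse class has excess risk $\gtrsim r\sqrt{p/m}$.

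The gap can be large. With $\lambda=p$, $n=p^2$ and $m\asymp p\log^5p$, ERM has excess risk $\gtrsim\log^{-5/2}p$, while the minimax risk is $O(p^{-1/3})$.

The sparse simulations in [1] use this $K^*$ with $\kappa=1$, and report that the two regularizers perform within constant factors of each other. Theorem 2.8 suggests that this reflects the estimators rather than the difficulty of the problem.

### 2.5 Applications to Ordinal Embedding

Ordinal embedding is the case $X=I_n$. The hard instance in [1] is of this form, with $\lambda=n$ and $m\asymp n$, and the lower bound there has order $\sqrt{n/m}$. For this instance $r_X=1$, so Theorem 2.2 gives the following.

**Corollary 2.9.** *If $X=I_n$, $\lambda=n$ and $m\ge\log^3n$, then $\mathfrak R(\mathcal K'_{\lambda,\gamma})\lesssim m^{-1/3}+n/m$.*

This is $o(\sqrt{n/m})$ throughout $n\ll m\ll n^3$. We do not claim that it is sharp for this design.

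## 3 Supplementary Materials: Proof of Results

We say that a bound holds *typically* if its failure probability can be made smaller than any fixed number by adjusting its constants and taking $n$ and $p$ large. Each proof uses a bounded number of such statements. By Markov's inequality, an upper bound on the expectation of a nonnegative quantity holds typically.

### 3.1 A General Upper Bound and Proof of Theorem 2.2

Orthogonality in this subsection refers to $\|\cdot\|_{\mathcal T}$. Put $E_{ab}=(e_ae_b^T+e_be_a^T)/2$.

**Lemma 3.1.** *Let $F\subset\mathbb R^{\mathcal T}$ be a subspace and let $\Pi$ be the projection onto $F^\perp$. Suppose that*
$$\|\Pi\mathcal M(A)\|_{\mathcal T}\le(\alpha+\beta\sqrt s)\|A\|_F$$
*for all $s$ and all $s$-blocks $A$, and that $\bar r=\alpha\lambda$ satisfies $\bar r^2m\ge\log^3p$. Then*
$$\mathfrak R(\mathcal K'_{\lambda,\gamma})\lesssim\Big(\frac{\bar r^4}m\Big)^{1/3}+\beta^2\lambda^2+\frac{\dim F}m .$$
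*If also $\|\Pi\mathcal M(E_{ab})\|_{\mathcal T}\le\alpha$ for all $a,b$, then two convex programs attain this bound with $\bar r^4\log p$ in place of $\bar r^4$.*

*Proof.* Projection onto the compact convex set $\mathcal M(\mathcal K'_{\lambda,\gamma})$ is a convex program, and it does not increase the distance to $u^*$. By (1), it therefore suffices to estimate $u^*$ in $\|\cdot\|_{\mathcal T}$.

*Step 1: one subspace.* Let $\tilde\psi$ be the $C^2$ function that equals $\psi$ on $[-\gamma,\gamma]$ and has second derivative $f'(\gamma)$ elsewhere. Define
$$\chi(u)=\mathbb E_t\,f(u_t^*)u_t,\qquad \hat\chi(u)=\frac1m\sum_l\mathbf 1\{y_l=1\}u_{t_l},\qquad Q(u)=\mathbb E_t\tilde\psi(u_t)-\chi(u).$$
Since $\tilde\psi'(u_t^*)=f(u_t^*)$, for every $u$ we have
$$\tfrac12f'(\gamma)\|u-u^*\|_{\mathcal T}^2\le Q(u)-Q(u^*)\le\tfrac18\|u-u^*\|_{\mathcal T}^2. \tag{3}$$

The estimate $\hat\chi(u)$ is unbiased, with variance at most $\|u\|_{\mathcal T}^2/m$. For a subspace $U$, let $\zeta_U$ be the norm of the functional $\hat\chi-\chi$ on $U$. Summing over an orthonormal basis gives $\mathbb E\zeta_U^2\le\dim U/m$.

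Let $\hat u$ minimize $\mathbb E_t\tilde\psi(u_t)-\hat\chi(u)$ over $U$, and let $u_0$ be the projection of $u^*$ onto $U$. Then $Q(\hat u)\le Q(u_0)+\zeta_U\|\hat u-u_0\|_{\mathcal T}$ and $\|\hat u-u_0\|_{\mathcal T}\le\|\hat u-u^*\|_{\mathcal T}$. By (3),
$$\mathbb E\|\hat u-u^*\|_{\mathcal T}^2\lesssim\|u_0-u^*\|_{\mathcal T}^2+\dim U/m .$$

*Step 2: choosing a block.* Let $q=\min\{p,\lceil(\bar r^2m)^{1/3}\rceil\}$. For each set $J$ of $q$ features, let $U_J$ be the sum of $F$ and the image under $\mathcal M$ of the blocks on $J$. Apply Step 1 to $U_J$ using half of the sample, and project the result onto $\mathcal M(\mathcal K'_{\lambda,\gamma})$.

By Lemma 2.1, one of these candidates has expected excess risk at most a constant times
$$\frac{\bar r^2}q\,\mathbf 1\{q<p\}+\beta^2\lambda^2+\frac{q^2+\dim F}m .$$

Select the candidate with the least empirical risk on the other half. For a candidate with excess risk $\mathcal E$, the excess loss is bounded by $2\gamma$, and by (1) its second moment is at most $C\mathcal E$. Apply Bernstein's inequality and a union bound over the at most $p^q$ candidates. With probability at least $1-e^{-x}$, every empirical excess risk is within $\mathcal E/2+C(q\log p+x)/m$ of its mean $\mathcal E$.

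Selection therefore costs a factor of $3$ and an additive $Cq\log p/m$ in expectation. Since $\log p\le(\bar r^2m)^{1/3}$, the first claim follows.

*Step 3: a convex alternative.* Now let
$$q=\min\{p,\lceil(\bar r^2m/\log p)^{1/3}\rceil\},\qquad \phi_{ab}=\Pi\mathcal M(E_{ab}),\qquad \tau=\alpha\sqrt{m/\log p}.$$
Estimate $\chi(\phi_{ab})$ by $\hat\chi_{ab}=\hat\chi([\phi_{ab}]_\tau)$. The bias is at most $\alpha^2/\tau$. Bernstein's inequality then shows that $\zeta=\max_{a,b}|\hat\chi_{ab}-\chi(\phi_{ab})|$ satisfies $\mathbb E\zeta\lesssim\alpha\sqrt{\log p/m}$.

Over $v\in F$ and symmetric $A$ with $\|A\|_1\le\lambda\sqrt q$, minimize
$$\mathbb E_t\,\tilde\psi\big((v+\Pi\mathcal M(A))_t\big)-\hat\chi(v)-\sum_{a,b}A_{ab}\hat\chi_{ab},$$
and put $\hat u=\hat v+\Pi\mathcal M(\hat A)$.

Compare the minimizer with $v_0=u^*-\Pi u^*$ and $A_0=K_J^*$, where $J$ indexes the $q$ largest rows of $K^*$. This pair is feasible by Lemma 2.1. Since $\|\hat v-v_0\|_{\mathcal T}\le\|\hat u-u^*\|_{\mathcal T}$, (3) gives
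$$\tfrac12f'(\gamma)\|\hat u-u^*\|_{\mathcal T}^2\le\tfrac18\|\Pi\mathcal M(K^*-K_J^*)\|_{\mathcal T}^2+\zeta_F\|\hat u-u^*\|_{\mathcal T}+2\lambda\sqrt q\,\zeta .$$
Hence
$$\mathbb E\|\hat u-u^*\|_{\mathcal T}^2\lesssim\frac{\bar r^2}q\mathbf 1\{q<p\}+\beta^2\lambda^2+\frac{\dim F}m+\bar r\sqrt{\frac{q\log p}m}.$$
The choice of $q$ gives the second claim. ∎

*Proof of Theorem 2.2.* Let $F$ be the space of item offsets. By (2), all hypotheses of Lemma 3.1 hold with $\alpha=5\|XX^T\|/n$ and $\beta=0$. This also proves the corresponding part of Theorem 2.4. ∎

### 3.2 Facts about Isotropic Items

We use three standard facts [16].

**(F1)** For fixed symmetric $A$, the variable $\langle M_t,A\rangle$ is a centered Gaussian quadratic form with subexponential norm $O(\|A\|_F/p)$. Hence
$$\mathbb E\|\mathcal M(A)\|_{\mathcal T}\lesssim\|A\|_F/p,\qquad \mathbb E\|\mathcal M(A)\|_\infty\lesssim\|A\|_F\log n/p.$$

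**(F2)** For fixed symmetric $L\in\mathbb R^{n\times n}$, the Hanson–Wright inequality and a net of the unit sphere of $\mathbb R^p$ give
$$\mathbb E\big\|XLX^T-\tfrac{\operatorname{tr}L}pI\big\|\lesssim\|L\|_F/\sqrt p+\|L\|.$$

**(F3)** With probability at least $1-2e^{-x^2/2}$, all singular values of an $a\times b$ standard Gaussian matrix lie between $|\sqrt a-\sqrt b|-x$ and $\sqrt a+\sqrt b+x$. A symmetric or rectangular matrix with independent centered entries in $[-1,1]$ and sides at most $b$ has expected norm $O(\sqrt b)$.

Fix a set $J$ of at most $n/4$ features. For a block $A$ on $J$, the matrix $G$ in Lemma 2.6 has rank at most $n/4$, so $(\operatorname{tr}G)^2\le\frac n4\|G\|_F^2$. By (F3), typically $\|G\|_F\ge c(n/p)\|A\|_F$ for all such $A$. Thus, typically,
$$\|\mathcal M(A)\|_{\mathcal T}\ge c\|A\|_F/p\quad\text{for all blocks $A$ on $J$.} \tag{4}$$

The upper bounds must hold for all supports at once. For this we use the following consequence of [14, Theorem 1].

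> Let $\phi_1,\dots,\phi_{n'}$ be independent vectors in $\mathbb R^N$, with $n'\ge N$, whose marginals in all unit directions have subexponential norm at most $C_0$. Suppose $\max_i\|\phi_i\|\le C_0(n'N)^{1/4}$ with probability at least $1-e^{-\sqrt N}$. Then, with probability at least $1-2e^{-c_0\sqrt N}$, we have $\sum_i\langle\phi_i,v\rangle^2\le C_1n'\|v\|^2$ for all $v$. Here $c_0$ is absolute and $C_1$ depends only on $C_0$.

Define $\Phi(A)=(x_i^TAx_i-\operatorname{tr}(A)/p)_{i\le n}$.

**Lemma 3.2.** *Typically, for all $s$ and all $s$-blocks $A$,*
$$\frac{\|\Phi(A)\|}{\sqrt n}\lesssim\Big(\frac1p+\sqrt{\frac s{np}}\Big)\|A\|_F,\qquad \|\mathcal M^\times(A)\|_{\mathcal T}\lesssim\Big(\frac1p+\frac1n\sqrt{\frac sp}\Big)\|A\|_F .$$
*By (2), $\|\mathcal M(A)\|_{\mathcal T}$ then also satisfies the first bound.*

*Proof.* There are $\binom ps\le e^{s\log(ep/s)}\le e^{2\sqrt{sp}}$ supports of size $s$. So it suffices to prove both bounds for a fixed support $J$ with failure probability $O(e^{-4\sqrt{sp}})$. Let $z_i\in\mathbb R^s$ be the restriction of $\sqrt p\,x_i$ to $J$.

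By (F3), the matrix $[z_1,\dots,z_n]$ has squared norm $O(n+\sqrt{sp})$ with the required probability. With (2), this gives the second bound.

For the first, let $N=\lceil C_2sp\rceil$, where $C_2\ge1$ and $c_0\sqrt{C_2}\ge4$. Regard $\phi_i=z_iz_i^T-I_s$ as a vector in $\mathbb R^N$ by padding with zeros. Add independent copies, if needed, to obtain $n'=\max(n,N)$ vectors. Their marginals are uniformly subexponential by Hanson–Wright.

The chi-square tail bound $\mathbb P(\|z_i\|^2>2s+3x)\le e^{-x}$ shows that, with probability at least $1-e^{-\sqrt N}$,
$$\max_i\|\phi_i\|_F\le3(s+\sqrt N+\log n')\le C_0(n'N)^{1/4}.$$
The quoted theorem now gives $p^2\|\Phi(A)\|^2\lesssim(n+sp)\|A\|_F^2$. ∎

### 3.3 Proof of the Upper Bounds in Theorems 2.3 and 2.4

Write $\Theta=(r^4/m)^{1/3}$. We use whichever of three estimators has the smallest bound.

- Take $F=\{0\}$ in Lemma 3.1. Lemma 3.2 allows $\alpha=C/p$ and $\beta=C/\sqrt{np}$. This gives $\Theta+r^2p/n$.
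- Take $F$ to be the item offsets. Now $\alpha=C/p$ and $\beta=C/(n\sqrt p)$ are allowed. This gives $\Theta+n/m+r^2p/n^2$.
- Apply Step 1 of Lemma 3.1 to the range of $\mathcal M$, whose dimension is at most $(n\wedge p)^2$. This gives $(n\wedge p)^2/m$.

The smallest of the three is at most $\Psi$.

If $n\ge\log^2p$, Gaussian concentration for the $\ell_4$ norms of the $p$ rows of $X$ shows that typically $\max_a\frac1n\sum_iX_{ai}^4\lesssim p^{-2}$. By Hölder's inequality, $\|\mathcal M(E_{ab})\|_{\mathcal T}\lesssim1/p$ for all $a,b$. The second part of Lemma 3.1 then proves Theorem 2.4. ∎

### 3.4 Proof of the Minimax Lower Bounds

**Lemma 3.3.** *Let $\xi\in\mathbb R^N$ have density at most $1$, and let $A(\xi)$ be symmetric matrices satisfying*
$$\|\mathcal M(A(\xi)-A(\xi'))\|_{\mathcal T}\ge c\|\xi-\xi'\|/\sqrt N. \tag{5}$$
*Suppose that, with probability at least $1/2$, the matrix $A=A(\xi)$ satisfies*
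$$A\succeq0,\qquad\|A\|_{1,2}\le\Lambda,\qquad\|\mathcal M(A)\|_{\mathcal T}\le C,\qquad\|\mathcal M(A)\|_\infty\le C\log n. \tag{6}$$
*Then $\mathfrak R(\mathcal K'_{\lambda,\gamma})\gtrsim\min\{N/m,\ \lambda^2/\Lambda^2,\ \log^{-2}n\}$. The same holds for $\mathcal K_{\lambda,\gamma}$ if $\|A\|_*$ replaces $\|A\|_{1,2}$ in (6).*

*Proof.* Condition $\xi$ on (6), and set $K^*=\epsilon A(\xi)$ with
$$\epsilon=\min\{C^{-1}\sqrt{N/m},\ \lambda/\Lambda,\ \gamma/(C\log n)\}.$$
Then $K^*$ lies in the class. By (1), the law of the sample has Kullback–Leibler divergence at most $mC^2\epsilon^2/8\le N/8$ from its law under $K^*=0$. So the mutual information between $\xi$ and the sample is at most $N/8$.

By (5), the values of $\xi$ for which $u^*$ lies in a given ball of radius $\eta\epsilon$ form a set of diameter at most $2\eta\sqrt N/c$. The conditional probability of this set is at most $2(2\eta\sqrt{2\pi e}/c)^N$. For a small constant $\eta$, this is at most $e^{-2N}$.

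Fano's inequality now shows that any estimator $v$ satisfies
$$\mathbb P(\|v-u^*\|_{\mathcal T}\le\eta\epsilon)\le\frac{N/8+\log2}{2N}<\frac12 .$$
Take $v=[\mathcal M(\widehat K)]_\gamma$ and apply (1). ∎

If $A(\xi)$ is independent of $X$ and $\mathbb E\|A\|_F\lesssim p$, then the last two conditions in (6) need no separate check. By (F1), Fubini's theorem and Markov's inequality, for typical $X$ they hold with probability at least $0.9$ over $\xi$.

*Proof of the lower bound in Theorem 2.3.* We give three constructions, and omit the common term $\log^{-2}n$ from their conclusions.

**Construction 1: a principal block.** Let $q=\lfloor\min\{(n\wedge p)/4,(r^2m)^{1/3}\}\rfloor\ge1$. Let $W$ be a symmetric $q\times q$ matrix whose entries $\xi$ on and above the diagonal are independent and uniform on $[-1,1]$. Place
$$A=\frac pq\big(W+C\sqrt q\,I_q\big)$$
on the first $q$ features.

By (F3), $A\succeq0$ with probability at least $0.9$. Also $\|A\|_F\lesssim p$ and $\|A\|_{1,2}\le\sqrt q\|A\|_F\lesssim p\sqrt q$. Condition (5) follows from (4). Lemma 3.3 gives
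$$\min\{q^2/m,\ r^2/q\}\asymp\min\{(n\wedge p)^2/m,\ \Theta\}. \tag{7}$$

**Construction 2: prescribed Gram matrices, for $n\le p/4$.** Typically $X^+=(X^TX)^{-1}X^T$ has norm $O(1)$. For psd $G\in\mathbb R^{n\times n}$, the matrix $A=(X^+)^TGX^+$ is psd and satisfies
$$\mathcal M(A)_{(i,j,k)}=G_{jj}-G_{kk}-2G_{ij}+2G_{ik},\qquad\|A\|_{1,2}\le\sqrt p\|A\|_F\lesssim\sqrt p\|G\|_F .$$
Let $h=\lfloor n/2\rfloor$.

First take $G=\operatorname{diag}(\xi,0)$ with $\xi$ uniform on $[0,1]^h$. Triples with $j\le h<k$ give (5). Moreover $\|\mathcal M(A)\|_\infty\le1$, and we may take $\Lambda=C\sqrt{np}$. This gives
$$\min\{n/m,\ r^2p/n\}. \tag{8}$$

Next take $G=W+C\sqrt n\,I_n$. Here $W$ is symmetric with zero diagonal, is supported on the first $h$ items, and has independent uniform $[-1,1]$ entries $\xi$ there. By (F3), $G\succeq0$ with probability at least $0.9$.

The identity term cancels in every triple, so $\|\mathcal M(A)\|_\infty\le4$. Triples with $i,j\le h<k$ give (5), and we may take $\Lambda=Cn\sqrt p$. This gives
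$$\min\{n^2/m,\ r^2p/n^2\}. \tag{9}$$

**Construction 3: item offsets, for $p/4<n\le c_1p^2$.** Here $c_1\le1$ is a small constant chosen below. Typically $\|\Phi\|\lesssim1$ by Lemma 3.2, and $0.9\le\|x_i\|^2\le1.1$ for all $i$. The adjoint of $\Phi$ is
$$\Phi^*w=\sum_iw_i(x_ix_i^T-I/p).$$
The matrix $T=V\Phi\Phi^*$ has norm $O(1)$, and
$$\|Te_i\|\ge T_{ii}\ge\|x_ix_i^T-I/p\|_F^2-\|\Phi\|^2/\sqrt n\ge1/4 .$$

We use the restricted invertibility theorem [15]: an $n\times n$ matrix with unit columns and operator norm $b$ has a set of at least $cn/b^2$ columns whose smallest singular value is at least $c$. Apply it to $T$ with its columns normalized. We obtain a set $\Omega$ with $|\Omega|\gtrsim n$ such that $\|Tw\|\ge c\|w\|$ for all $w$ supported on $\Omega$. For these $w$, (2) and Lemma 3.2 give
$$\|\mathcal M(\Phi^*w)\|_{\mathcal T}\ge\frac{c\|w\|}{\sqrt n}-\frac{C\|w\|}p\ge\frac{c\|w\|}{2\sqrt n},$$
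provided $c_1$ is small. Hence (5) holds for
$$A=\Phi^*\xi+C\sqrt{n/p}\,I,\qquad\xi\text{ uniform on }[-1,1]^\Omega.$$

We check (6). By Jensen's inequality, $\mathbb E_\xi\|\Phi^*\xi\|$ can only increase if $\Omega$ is replaced by the set of all items. By (F2), it is therefore typically $O(\sqrt{n/p})$, so $A\succeq0$ with probability at least $0.9$.

Next, $\|A\|_F\lesssim\sqrt n$. Thus $\|A\|_{1,2}\lesssim\sqrt{np}$, and $\|\mathcal M(A)\|_{\mathcal T}\lesssim1$ by Lemma 3.2.

Finally, $\langle M_t,\Phi^*\xi\rangle=\langle\Phi(M_t),\xi\rangle$ has subgaussian norm $O(1)$, so its maximum modulus over $t$ is $O(\sqrt{\log n})$ with probability at least $0.9$. By (F1), the identity term typically adds $O(\sqrt n\log n/p)=O(\log n)$. So (8) holds in this range as well.

**Combining the constructions.** Put $b=(n\wedge p)^2/m$. Then
$$\Psi\le\min\{b,\Theta\}+\min\{b,\ n/m,\ r^2p/n\}+\min\{b,\ r^2p/n^2\}.$$
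The first term is (7). The second is at most (8) when $n\le c_1p^2$, and the third is at most (9) when $n\le p/4$.

Outside these ranges, the term in question is $O(\min\{b,r^2/p\})$. This is covered by (7), because $\min\{b,r^2/p\}\le b^{1/3}(r^2/p)^{2/3}\le\Theta$. ∎

*Proof of Proposition 2.5.* Let $d=\lceil\frac14r\sqrt{m/p}\rceil\le p/2$. Let $W\in\mathbb R^{(p-d)\times d}$ have independent uniform $[-1,1]$ entries $\xi$, and set
$$A=\frac p{\sqrt d}UU^T,\qquad U=\begin{pmatrix}I_d\\W/\sqrt p\end{pmatrix}.$$
Then $A\succeq0$, $\|A\|_*\le2p\sqrt d$, and $\mathbb E\|A\|_F\le p\,\mathbb E\|U\|^2\lesssim p$. An off-diagonal block of $A$ equals $\sqrt{p/d}\,W$, so (4), applied to all $p$ features, gives (5). Lemma 3.3 yields $\min\{dp/m,\ r^2/d,\ \log^{-2}n\}$, which has the claimed order. ∎

*Proof of Corollary 2.7.* Our estimators lie in $\mathcal K'_{\lambda,\gamma}$, so the upper bound follows from (1) and (4). Construction 1 also satisfies (5) with $\|\cdot\|_F/p$ in place of $\|\mathcal M(\cdot)\|_{\mathcal T}$. Applying the Fano argument in that norm gives the lower bound. ∎

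### 3.5 Proof of Theorem 2.8

The plan is to build from the noise a dense psd matrix $B$, and to show that moving mass from $K^*$ to $B$ lowers the empirical risk. Let $\eta_l=\mathbf 1\{y_l=1\}-f(u^*_{t_l})$, and define
$$\Xi=-\nabla\widehat R(K^*)=\frac1m\sum_l\eta_lM_{t_l},\qquad\Xi^\times=\frac1m\sum_l\eta_lM^\times_{t_l}.$$

*Step 1: the size of the noise.* Write $M_t=XL_tX^T$, where $L_t$ is the matrix $M_t$ for the design $I_n$. It is traceless, has bounded entries, and is supported on three rows and columns.

Given the items and the triples, the $\eta_l$ are independent, centered and bounded by $1$. Symmetrization and contraction give
$$\mathbb E\|\Xi\|\le2\,\mathbb E\|XLX^T\|,\qquad L=\frac1m\sum_l\sigma_lL_{t_l},$$
where the $\sigma_l$ are independent random signs. The matrix $L$ is independent of $X$, and $\mathbb E\|L\|_F^2=6/m$. Since $\mathbb EL_t^2\preceq(C/n)I$, the matrix Bernstein inequality [17] and the assumptions on $n$ and $m$ give
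$$\mathbb E\|L\|\lesssim\sqrt{\frac{\log n}{nm}}+\frac{\log n}m\lesssim\frac1{\sqrt{pm}} .$$
The same argument applies to $\Xi^\times$. By (F2), typically
$$\|\Xi\|,\ \|\Xi^\times\|\le\omega:=C/\sqrt{pm}.$$

Put $B=\Xi^\times+\omega I$ and $\tau=2p\omega/\lambda$. Using $\lambda=\kappa p\sqrt d$, we obtain
$$B\succeq0,\qquad\|B\|_*\le\|B\|_{1,2}\le p\|B\|\le\tau\lambda,\qquad\tau\kappa=\frac{2\omega}{\sqrt d}\asymp\frac1{\sqrt{dpm}} . \tag{10}$$

*Step 2: properties of $B$.* Since $\log n\le\sqrt p$, typically every entry of $X^TX-I_n$ has modulus at most $0.01$. Then $\|M_t\|_F,\|M_t^\times\|_F\lesssim1$ and $\langle M_t,M_t^\times\rangle\ge1$ for all $t$. Since $n\ge p$, Lemma 3.2 gives
$$\max_t\ \mathbb E_{t'}\langle M_t,M_{t'}^\times\rangle^2\lesssim p^{-2}. \tag{11}$$
Fix such an $X$ for which the bounds in (F1) also hold for $A=K^*$ and $A=I$. We claim that, typically over the sample,
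$$\langle\Xi,B\rangle\ge\frac cm,\qquad\|\mathcal M(B)\|_{\mathcal S}\lesssim\frac1{\sqrt{dpm}},\qquad\|\mathcal M(B)\|_\infty\lesssim\frac{\log n}{\sqrt{dpm}}, \tag{12}$$
$$|\langle\Xi,K^*\rangle|\lesssim\kappa/\sqrt m,\qquad\|u^*\|_{\mathcal S}\lesssim\kappa . \tag{13}$$

Both bounds in (13) follow by taking second moments, since $\|u^*\|_{\mathcal T}\lesssim\kappa$.

For the first bound in (12), expand $\langle\Xi,\Xi^\times\rangle$ as a double sum. Its diagonal terms add up to at least $m^{-2}\sum_l\eta_l^2$. We have $\mathbb E\eta_l^2=\mathbb E_tf'(u_t^*)\ge c$, because $\|u^*\|_{\mathcal T}\lesssim1$. By Chebyshev's inequality, the diagonal sum is typically at least $c/m$.

The off-diagonal sum is centered, and by (11) it has second moment $O((pm)^{-2})$. So does $\omega\operatorname{tr}\Xi$, since $\|\mathcal M(I)\|_{\mathcal T}^2\lesssim1/p$. Both are negligible for large $p$.

For the other two bounds, (11) and Bernstein's inequality give
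$$\mathbb E\|\mathcal M(\Xi^\times)\|_{\mathcal S}^2\lesssim\frac1{m^2}+\frac1{p^2m},\qquad\mathbb E\|\mathcal M(\Xi^\times)\|_\infty\lesssim\Big(\frac1m+\frac1{p\sqrt m}\Big)\log n .$$
The term $\omega I$ obeys the same bounds by (F1). Since $d\le p$ and $dp\le m$, this proves (12).

*Step 3: proof of (a).* Let $K_\theta=(1-\theta\tau)K^*+\theta B$, where $\theta=c_2dp$ and $c_2$ is small. As $\sqrt{dp/m}\le\kappa$, (10) gives $\theta\tau\le1$. Hence $K_\theta\succeq0$ and $\|K_\theta\|_{1,2}\le\lambda$. By (F1) and (12), both $\|\mathcal M(K^*)\|_\infty$ and $\|\mathcal M(K_\theta)\|_\infty$ are at most $C\kappa\log n$. So $K^*$ and $K_\theta$ lie in both constraint sets.

By (10), (12) and (13),
$$\langle\Xi,B-\tau K^*\rangle\ge\frac cm-\frac C{m\sqrt{dp}}\ge\frac c{2m},\qquad\|\mathcal M(B-\tau K^*)\|_{\mathcal S}^2\lesssim\frac1{dpm}.$$
Since $\psi''\le1/4$, for $c_2$ small enough,
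$$\widehat R(K^*)-\widehat R(\widehat K)\ge\widehat R(K^*)-\widehat R(K_\theta)\ge\frac{c\theta}{2m}-\frac{C\theta^2}{dpm}\gtrsim\frac{dp}m .$$

Let $\Delta=\widehat K-K^*$. It has at most $d$ negative eigenvalues and nonpositive trace, so $\|\Delta\|_*\le2\sqrt d\|\Delta\|_F$. By convexity,
$$\widehat R(K^*)-\widehat R(\widehat K)\le\langle\Xi,\Delta\rangle\le2\omega\sqrt d\,\|\Delta\|_F .$$
The last two displays give $\|\Delta\|_F\gtrsim p\sqrt{dp/m}$.

*Step 4: proof of (b).* For $n\ge p^2$, Lemma 3.2 gives $\|\mathcal M(A)\|_{\mathcal T}\lesssim\|A\|_F/p$ for all symmetric $A$. The matrix Chernoff bound [17] then shows that the operator $\frac1m\sum_lM_{t_l}\otimes M_{t_l}$ has expected norm $O(p^{-2}+\log p/m)=O(p^{-2})$. So, typically,
$$\|\mathcal M(A)\|_{\mathcal S}\lesssim\|A\|_F/p\quad\text{for all symmetric }A. \tag{14}$$

Suppose that a penalized minimizer satisfies $\|\Delta\|_F\le\epsilon p\sqrt{dp/m}$ for some $\epsilon\le1/2$. Then $\|\Delta\|_F\le\epsilon p\kappa$, and
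$$\operatorname{tr}(P\widehat K)\ge\lambda-\sqrt d\|\Delta\|_F\ge\lambda/2.$$
For small $\theta>0$, consider the psd matrix
$$K_\theta=(I-2\theta\tau P)\,\widehat K\,(I-2\theta\tau P)+\theta B .$$
The congruence lowers both the trace and the $\ell_{1,2}$ norm by at least $2\theta\tau\operatorname{tr}(P\widehat K)\ge\theta\tau\lambda$. Adding $\theta B$ raises each by at most $\theta\tau\lambda$. Neither penalty increases, so optimality requires $\langle\nabla\widehat R(\widehat K),Y\rangle\ge0$, where
$$Y=B-4\tau K^*-2\tau(P\Delta+\Delta P).$$

On the other hand, (10), (12) and (13) give $\|Y\|_F/p\lesssim1/\sqrt{dpm}$ and
$$\langle\Xi,Y\rangle\ge\frac cm-\frac C{m\sqrt{dp}}-4\tau\omega\sqrt d\,\|\Delta\|_F\ge\frac{c/2-C\epsilon}m .$$
Using $\psi''\le1/4$ and (14),
$$\langle\nabla\widehat R(\widehat K),Y\rangle\le-\langle\Xi,Y\rangle+\tfrac14\|\mathcal M(\Delta)\|_{\mathcal S}\|\mathcal M(Y)\|_{\mathcal S}\le\frac{-c/2+C\epsilon}m .$$
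This is negative when $\epsilon$ is a small enough constant, a contradiction. None of the events used depends on $\mu_1$ or $\mu_2$, so the bound holds for all penalties simultaneously. ∎
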